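\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\parindent 9mm
\title{The observer-predictor scheme in the energy space:\\ sharp loss of regularity and the wave equation in a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the observer-predictor scheme of Guo and Yang for regular linear systems on Hilbert spaces, with a known observation delay and gains that stabilize the undelayed system. The usual exponential estimate requires a smooth initial observer error, and we determine how much smoothness is needed. At every constant delay for which the control law is defined, one logarithm of a derivative suffices. This is optimal: for an arbitrarily small bounded perturbation of a vibrating string, no lower power of the logarithm suffices at any positive delay. For the wave equation in the unit ball of $\mathbb R^d$, with Dirichlet control on the whole sphere, collocated observation and positive scalar gains, the scheme is exponentially stable in the energy space if and only if $d$ is odd or the delay is not one of $2,6,10,\dots$. Finally, consider periodic piecewise affine delays with $t-\tau(t)$ nondecreasing. The scheme is stable in the energy space for all systems with finitely many inputs and outputs, uniformly in the starting time, exactly when no piece of the delay is constant.
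\end{abstract}

\section{Introduction and main results}

A linear plant whose measurement arrives late is described by
\begin{align}\label{plant}
\left\{\begin{array}{l}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0,\\
y(t)=C_\Lambda x(t)+Du(t),\\
y_\tau(t)=y(t-\tau),\quad t\ge\tau.
\end{array}\right.
\end{align}
Here $(A,B,C,D)$ is a regular linear system \cite{Staffans,Weiss1994} with transfer function $G$, and its state, input and output spaces $X,U,Y$ are Hilbert spaces. The extension of $C$ is $C_\Lambda z=\lim_{\kappa\to+\infty}C\kappa(\kappa-A)^{-1}z$. Only $y_\tau$ is measured, and the delay $\tau>0$ is known.

An arbitrarily small delay can destabilize a boundary feedback \cite{DLP}. Guo and Yang \cite{GY2009} compensated the delay for a beam by estimating the past state and predicting the present one. Their scheme has been applied to the Schr\"odinger equation \cite{GY2010}, the string \cite{GXH} and abstract collocated systems \cite{GM}. Bounded control operators are treated in \cite{MG}. Feng \cite{Feng} designs, separately, state feedbacks and observers for regular systems with delay.

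For boundary control, the exponential estimate comes with a restriction on the data. In \cite{GXH} the decay is exponential for smooth data and asymptotic otherwise. Mei \cite{Mei} obtains exponential decay for a parallel-flow heat exchanger of length $l$. His result holds for all data if $\tau>l$, but for $\tau\le l$ the initial observer error must lie in the domain of a generator. Such an estimate loses a full derivative. It does not tell us whether a small error of finite energy has a small effect on the plant.

In this paper we show that the loss is real, find its exact size, and decide when it occurs for the wave equation in a ball. We know of no earlier result of these kinds.

Throughout, $K,L\in\mathcal L(Y,U)$ are admissible feedback operators. We assume that $u=-Ky$ and $u=-Ly$ produce semigroups $e^{A_Kt}$ and $e^{A_Lt}$ with growth bounds at most $-\gamma_0<0$, and we fix $0<\gamma<\gamma_0$. This covers a state feedback and an output injection that form a regular system together with $B$ and $C$: one adjoins them as a fictitious output and input. We put $F=KC$ and write $\omega_0$ for the growth bound of $e^{At}$. The scheme is as follows.

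\noindent\textbf{Observer}: On $[0,t-\tau]$ we run a copy of the undelayed plant, with state $\hat x^+$, output $\hat y$ and input $u-L(\hat y-y)$. Its error is
\[
\varepsilon^+(r)=\hat x^+(r)-x(r)=e^{A_Lr}w,\qquad w=\hat x^+(0)-x_0 .
\]
\textbf{Predictor}: On $[t-\tau,t]$ we run a second copy, with input $u$, starting from $\hat x^+(t-\tau)$. Its final state is
\[
\hat x^-(t)=x(t)+e^{A\tau}\varepsilon^+(t-\tau).
\]

The control is zero for $t<\tau$. Afterwards it is $u=-F_\Lambda\hat x^--KDu$, which is the law $u=-Ky$ evaluated on the prediction. The closed loop is therefore (\ref{plant}) with
\begin{align}\label{loop}
u(t)=-Ky(t)-\varepsilon(t),\qquad
\varepsilon(t)=F_\Lambda e^{A\tau}e^{A_L(t-\tau)}w,\qquad t>\tau .
\end{align}
We call the scheme \emph{stable in the energy space} if, for all $x_0\in X$ and $w\in D(A_L)$, the term $\varepsilon(t)$ exists for almost every $t$ and
\begin{align}\label{energy}
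\|x(t)\|+\|u\|_{L^2(t,t+1)}\le Me^{-\gamma t}\big(\|x_0\|+\|w\|\big),\qquad t\ge0,
\end{align}
with $M$ independent of the data. Solutions and estimate then extend by continuity to all $w\in X$.

The function that governs (\ref{loop}) is
\begin{align}\label{H}
H_\tau(s)=F_\Lambda e^{A\tau}(s-A)^{-1}BL,\qquad \re s>\omega_0 .
\end{align}
We say that the scheme is \emph{defined at $\tau$} if $H_\tau(s)$ exists on all of $Y$. By the resolvent identity this does not depend on $s$, and $H_\tau(s)$ is then bounded by the Banach--Steinhaus theorem. For each $z\in X$ we have $e^{A\tau}z\in D(F_\Lambda)$ for almost every $\tau$ \cite{Weiss1989}. So if $\dim Y<\infty$, the scheme is defined at almost every $\tau$.

To measure logarithmic smoothness, put, for $\alpha>0$,
\[
E_n(w)=\inf_{z\in D(A_L)}\big(\|w-z\|+2^{-n}\|A_Lz\|\big),\qquad
\|w\|_{(\alpha)}^2=\|w\|^2+\sum_{n\ge1}n^{2\alpha-1}E_n(w)^2 .
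\]
This interpolation norm weights the frequency $\omega$ by $(\log|\omega|)^\alpha$. It is weaker than the graph norm of every positive power of $-A_L$.

\begin{theorem}\label{T1}
Assume that the scheme is defined at $\tau$.

\noindent{\rm(i)} Estimate (\ref{energy}) holds with $\|w\|_{(1)}$ in place of $\|w\|$.

\noindent{\rm(ii)} If $N_\tau=\sup_{\re s=\sigma}\|H_\tau(s)\|$ is finite for some $\sigma>\max(\omega_0,0)$, then the scheme is stable in the energy space. More precisely, (\ref{energy}) holds with $(1+N_\tau)\|w\|$ in place of $\|w\|$, and $M$ is uniform for bounded $\tau$ and fixed $\sigma$.
\end{theorem}

Part (ii) removes the restriction in \cite{Mei}, for all gains that stabilize the undelayed exchanger. Indeed, let $A_1$ be the exchange matrix and $\zeta\in(0,l)$ the position. Then $(s-A)^{-1}Bb=e^{(A_1-s)\zeta}b$, and $e^{A\tau}$ multiplies this function by $e^{s\tau}\mathbf 1_{\zeta>\tau}$. Hence $H_\tau(s)=e^{s\tau}KG(s)L$ for $\tau<l$, and $H_\tau=0$ otherwise. Part (ii) also applies to diagonal scalar systems with bounded coefficients and eigenvalues $\pm i(cn^2+O(n))$, $c>0$, such as the beam of \cite{GY2009}. There the series for $H_\tau$ is absolutely bounded on $\re s=1$.

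In general, the logarithm cannot be improved. Fix $0<\delta\le1/4$. For $k\ge1$ set
\[
\tau_k=1+\tfrac12+\dots+\tfrac1k,\qquad I_k=\{r\in\{1,\dots,k\}:\cos(r\tau_k)\ge0\},
\]
and let $\delta_k=\delta$ for even $k$ and $\delta_k=\sqrt2\,\delta$ for odd $k$. Put $\lambda_n=n+\delta_k$ if $n\in k^4+I_k$, put $\lambda_n=n$ for all other $n\ge0$, and put $\lambda_{-n}=-\lambda_n$. On $X=\ell^2(\mathbb Z)$ consider
\begin{align}\label{string}
\dot x_n=i\lambda_nx_n+u\quad(n\in\mathbb Z),\qquad Cx=\sum_nx_n,\qquad D=\pi .
\end{align}
For $\delta=0$ this would be, up to scaling, a string with one free end, forced and observed at the other. The perturbation of the generator is skew-adjoint and has norm at most $\sqrt2\,\delta$.

\begin{theorem}\label{T2}
System (\ref{string}) is regular, all gains $K,L>0$ satisfy the standing assumptions, and the scheme is defined at every $\tau>0$. Nevertheless, for all $K,L,\tau>0$, all $t_0>\tau$ and all $0<\alpha<1$,
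\[
\sup\big\{\|x(t)\|:\ t\le t_0,\ x_0=0,\ w\in D(A_L),\ \|w\|_{(\alpha)}\le1\big\}=\infty .
\]
In particular, there is no positive delay at which the scheme is stable in the energy space.
\end{theorem}

The scheme can also fail for a classical equation. Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$, with boundary $\Gamma$ and Dirichlet Laplacian $\Delta_D$. Consider
\begin{align}\label{wave}
v_{tt}=\Delta v\ \text{ in }\Omega,\qquad v|_\Gamma=u,\qquad
y=-\partial_{\mathbf n}(-\Delta_D)^{-1}v_t ,
\end{align}
with $X=L^2(\Omega)\times H^{-1}(\Omega)$ and $U=Y=L^2(\Gamma)$. This collocated system is well-posed \cite{Ammari} and regular \cite{GZ}. Let $\mathcal R_d=\{2,6,10,\dots\}$ for even $d$, and $\mathcal R_d=\emptyset$ for odd $d$.

\begin{theorem}\label{T3}
For (\ref{wave}) with scalar gains $K,L>0$, the scheme is stable in the energy space if and only if $\tau\notin\mathcal R_d$. Moreover:

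\noindent{\rm(i)} For bounded $\tau\notin\mathcal R_d$, the constant in (\ref{energy}) is $O\big(1+\log^+(1/\operatorname{dist}(\tau,\mathcal R_d))\big)$.

\noindent{\rm(ii)} Let $\tau_*\in\mathcal R_d$, $x_0\in X$ and $0\ne w\in D(A_L)$. For $\tau=\tau_*$, the control (\ref{loop}) does not exist on a nonempty open set of times. For $\tau\ne\tau_*$ close to $\tau_*$,
\[
\sup_{t\ge0}\|x(t)\|\ge c\log\frac1{|\tau-\tau_*|},
\]
where $c>0$ does not depend on $\tau$.
\end{theorem}

The exceptional delays are the odd multiples of the diameter. Informally, in even dimension a wave that passes through the centre changes phase by a quarter of a period. This turns an impulse into a singularity of type $1/(t-\tau_*)$, and the predictor cuts that singularity in the middle.

Our last result shows that Theorem \ref{T2} depends on the delay being constant. Let $\tau(t)$ be positive, periodic and piecewise affine, with finitely many pieces in a period. Jumps are allowed, and we assume that $t-\tau(t)$ is nondecreasing. We replace $\tau$ by $\tau(t)$ in (\ref{loop}), and switch the control on at $\inf\{t:t-\tau(t)>0\}$.

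\begin{theorem}\label{T4}
If no piece of $\tau(\cdot)$ has slope zero and $U,Y$ are finite-dimensional, then the scheme is stable in the energy space, uniformly over the translates of $\tau(\cdot)$. If some piece has slope zero, then for a suitable translate the scheme for (\ref{string}) is not stable in the energy space, whatever the gains $K,L>0$.
\end{theorem}

Thus an arbitrarily slow and small triangular modulation of the delay, which a controller can produce by buffering, removes the loss. The proof uses the theorem of Lacey and Thiele \cite{LT} on the bilinear Hilbert transform. The connection between that theorem and slanted truncations of Hankel and Toeplitz operators is due to Bonami and Bruna \cite{BB}. We do not treat domains other than balls, or delays that are not piecewise affine.

Below, $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means that $a\lesssim b\lesssim a$. Hats on signals denote Laplace transforms.

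\section{The proof of Theorem \ref{T1}}

\textbf{Proof.} Let $w\in D(A_L)$, and let $\eta=\eta_w$ be the output $\hat y-y$ of the error system. By the feedback theory of \cite{Staffans,Weiss1994}, $\eta$ is continuous, $\eta_w'=\eta_{A_Lw}$, $\|\eta_w(0)\|\lesssim\|A_Lw\|$, and $A_L\varepsilon^+=A\varepsilon^+-BL\eta$. Hence
\begin{align}\label{split}
\varepsilon^+(r)=(s-A)^{-1}(s-A_L)\varepsilon^+(r)-(s-A)^{-1}BL\eta(r).
\end{align}
The first term lies in $D(A)$. So $F_\Lambda e^{A\tau}$ is a bounded operator on $D(A_L)$, and
\[
\varepsilon_w(t):=\varepsilon(\tau+t)=F_\Lambda e^{A\tau}e^{A_Lt}w
\]
is continuous and bounded. For $\re s>\max(\omega_0,0)$, taking Laplace transforms gives
\begin{align}\label{lap}
\hat\varepsilon_w(s)=F(s-A)^{-1}e^{A\tau}w-H_\tau(s)\hat\eta(s),\qquad
(I+G(s)L)\hat\eta(s)=C(s-A)^{-1}w .
\end{align}
Fix $\sigma>\max(\omega_0,0)$. Plancherel's theorem and the admissibility of $F$ yield
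\begin{align}\label{planch}
\|\varepsilon_w\|_{L^2(0,1)}\lesssim\|w\|+\|H_\tau\hat\eta\|_{L^2(\sigma+i\mathbb R)},\qquad
\|\hat\eta\|_{L^2(\sigma+i\mathbb R)}\lesssim\|w\| .
\end{align}
In case (ii) it follows that $\|\varepsilon_w\|_{L^2(0,1)}\lesssim(1+N_\tau)\|w\|$, uniformly for bounded $\tau$.

For (i), choose $\omega_0<\omega_1<\sigma$. Admissibility bounds both $\|F(s-A)^{-1}\|$ and $\|(s-A)^{-1}B\|$ by a constant times $(\re s-\omega_1)^{-1/2}$. Therefore
\[
\|H_\tau'(s)\|=\|F(s-A)^{-1}e^{A\tau}(s-A)^{-1}BL\|\lesssim\frac1{\re s-\omega_1}.
\]
Integrating along the polygon with vertices $\sigma$, $\sigma+|\omega|$, $\sigma+|\omega|+i\omega$, $\sigma+i\omega$, we obtain
\begin{align}\label{bloch}
\|H_\tau(\sigma+i\omega)\|\lesssim\log(2+|\omega|).
\end{align}
For $z\in D(A_L)$ we have $\hat\eta_z(s)=(\eta_z(0)+\hat\eta_{A_Lz}(s))/s$. The $L^2$ norm of this function on $\{\sigma+i\omega:|\omega|>4^n\}$ is $O(2^{-n}\|A_Lz\|)$. Writing $w=(w-z)+z$ and minimizing over $z$ gives
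\[
\int_{|\omega|>4^n}\|\hat\eta_w(\sigma+i\omega)\|^2d\omega\lesssim E_n(w)^2 .
\]
Since $\log^2(2+|\omega|)\lesssim1+\sum_{4^n<|\omega|}n$, estimates (\ref{planch}) and (\ref{bloch}) imply $\|\varepsilon_w\|_{L^2(0,1)}\lesssim\|w\|_{(1)}$.

It remains to deduce the decay. Let $\|w\|_*$ be $\|w\|_{(1)}$ in case (i) and $(1+N_\tau)\|w\|$ in case (ii), and let $\gamma<\gamma'<\gamma_0$. The semigroup $e^{A_Lt}$ commutes with $A_L$, so it is $O(e^{-\gamma't})$ in each of the norms $\|\cdot\|_{(\alpha)}$. Hence
\[
\|\varepsilon_w\|_{L^2(t,t+1)}\lesssim\|e^{A_Lt}w\|_*\lesssim e^{-\gamma't}\|w\|_* .
\]
After time $\tau$, (\ref{loop}) is the well-posed system with semigroup $e^{A_Kt}$ and external input $-\varepsilon$. Splitting this input into unit intervals, we get
\[
\|x(\tau+t)\|\lesssim e^{-\gamma't}\big(\|x_0\|+(1+t)\|w\|_*\big).
\]
Well-posedness gives the same bound for the $L^2$ norms of $y$ and $u$ on $(\tau+t,\tau+t+1)$. On $[0,\tau]$ the plant is uncontrolled. This proves both parts. \hfill$\Box$

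\medskip
For later use we record that, wherever $s$ is in the right half-plane and $\re s>\omega_0$, the Laplace transform of $x(\tau+\cdot)$ is
\begin{align}\label{xlap}
(s-A_K)^{-1}e^{A\tau}x_0-(s-A)^{-1}B\,(I+KG(s))^{-1}\hat\varepsilon_w(s).
\end{align}

\section{The proof of Theorem \ref{T2}}

\textbf{Proof.} The $\lambda_n$ are uniformly separated. By Ingham's theorem \cite{TW}, $B$ and $C$ are admissible and $(A,C)$ is exactly observable. For $\re s\ge1$,
\[
G(s)=\lim_{N\to\infty}\sum_{|n|\le N}\frac1{s-i\lambda_n}=\pi\coth\pi s+O(1/\re s),
\]
so the system is regular with feedthrough $\pi$. It is conservative and collocated, that is,
\begin{align}\label{balance}
\|x(t)\|^2-\|x_0\|^2=2\re\int_0^t\langle u,y\rangle\,dr .
\end{align}

We recall the standard argument that every $K>0$ then stabilizes the system. The feedback is admissible because $\re G\ge0$. In closed loop, (\ref{balance}) reads $\|x_0\|^2-\|x(t)\|^2=2K\|y\|^2_{L^2(0,t)}$. The uncontrolled output from $x_0$ equals $(I+K\mathbb F)y$, where $\mathbb F$ is the input-output map. Exact observability thus gives $\|y\|_{L^2(0,t)}\gtrsim\|x_0\|$ for some $t$, and so $\|e^{A_Kt}\|<1$.

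Next we compute $H_\tau$. Let $f_s$ be the $2\pi$-periodic function equal to $2\pi e^{st}/(e^{2\pi s}-1)$ on $[0,2\pi)$. Its Fourier coefficients are $1/(s-in)$, so
\[
\sum_n\frac\kappa{\kappa-in}\,\frac{e^{in\tau}}{s-in}
=\kappa\int_0^\infty e^{-\kappa t}f_s(\tau+t)\,dt\longrightarrow f_s(\tau)\qquad(\kappa\to\infty).
\]
Moreover, $\sum_{\lambda_n\ne n}1/|n|<\infty$. By dominated convergence the scheme is defined at every $\tau$, and
\begin{align}\label{Hstring}
\frac{H_\tau(s)}{KL}=f_s(\tau)+\sum_{\lambda_n\ne n}
\Big(\frac{e^{i\tau\lambda_n}}{s-i\lambda_n}-\frac{e^{i\tau n}}{s-in}\Big).
\end{align}

Take $m=k^4$ and $s=1+im$. Then $f_s(\tau)=O(1)$. The negative indices and the blocks $j^4+I_j$ with $j\ne k$ contribute $O(1)$ to (\ref{Hstring}), since the $j$th block has at most $j$ elements and lies at distance $\gtrsim\max(j,k)^3$ from $m$. In the $k$th block, both reciprocals at $n=m+r$ are $i/r+O(r^{-2})$. Therefore
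\begin{align}\label{block}
\frac{H_\tau(1+im)}{KL}=ie^{i\tau m}(e^{i\tau\delta_k}-1)\sum_{r\in I_k}\frac{e^{i\tau r}}r+O(1).
\end{align}

Since $\sqrt2$ is irrational, $e^{i\tau\delta_k}\ne1$ for at least one parity of $k$. Since $\tau_k\to\infty$ with steps $1/k$, infinitely many $k$ of that parity satisfy $\operatorname{dist}(\tau-\tau_k,2\pi\mathbb Z)\le3/k$. For these $k$, replacing $\tau$ by $\tau_k$ changes the sum in (\ref{block}) by at most $3$. Now use
\[
\max(\cos t,0)\ge\tfrac14+\tfrac12\cos t+\tfrac14\cos2t
\]
and Young's inequality $\sum_{r\le k}r^{-1}\cos rt\ge-1$ \cite{Young}. They give
\[
\re\sum_{r\in I_k}\frac{e^{i\tau_kr}}r\ge\frac14\log k-\frac34 .
\]
Thus $|H_\tau(1+im)|\gtrsim\log m$ along a sequence of $m=k^4$.

Let $w=\mathbf e_m-\mathbf e_0$, where the $\mathbf e_n$ are the unit vectors. Since $w\in D(A)$ and $Cw=0$, we have $w\in D(A_L)$ and $A_Lw=Aw$. Hence $E_n(w)\le\min(\sqrt2,2^{-n}m)$, and
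\[
\|w\|_{(\alpha)}\lesssim(\log m)^\alpha .
\]
At $s=1+im$ we have $C(s-A)^{-1}w=1-1/s$ and $\|(s-A)^{-1}B\|\ge1$, while $G(s)$ and $F(s-A)^{-1}$ are bounded independently of $m$. Take $x_0=0$. By (\ref{lap}) and (\ref{xlap}), the Laplace transform of $x(\tau+\cdot)$ at $s$ has norm $\gtrsim\log m$. So
\begin{align}\label{big}
\sup_{t\ge0}\|x(t)\|\gtrsim\log m
\end{align}
along our sequence.

Finally, write $x(\tau+t)=Q(t)w$ when $x_0=0$. Then
\[
Q(t+t')=e^{A_Kt'}Q(t)+Q(t')e^{A_Lt}.
\]
Suppose that $\|Q(t)w\|\lesssim\|w\|_{(\alpha)}$ for $t\le t_0-\tau$ and all $w\in D(A_L)$. Iterating the identity and summing a geometric series gives the same bound for all $t\ge0$. This contradicts (\ref{big}) when $\alpha<1$. \hfill$\Box$

\section{The proof of Theorem \ref{T3}}

System (\ref{wave}) satisfies (\ref{balance}) and is exactly observable \cite{Lions}. As in Section 3, all positive scalar gains satisfy the standing assumptions.

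Fix a normalized spherical harmonic of degree $\ell$, and put $\nu=\ell+d/2-1$. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. The corresponding normalized Dirichlet eigenfunctions have eigenvalues $j_n^2$. With suitable signs, their normal derivatives are $-\sqrt2\,j_n$ times the harmonic. The coefficients of $v$ therefore satisfy $\ddot v_n=-j_n^2v_n+\sqrt2\,j_nu$. In the orthonormal coordinates $x_n^\pm=(\dot v_n/j_n\pm iv_n)/\sqrt2$, this part of the system is
\[
\dot x_n^\pm=\pm ij_nx_n^\pm+u,\qquad Cx=\sum_n(x_n^++x_n^-).
\]
So $C\kappa(\kappa-A)^{-1}e^{A\tau}(s-A)^{-1}B$ multiplies the harmonic by
\begin{align}\label{abel}
\sum_{n,\pm}\frac\kappa{\kappa\mp ij_n}\,\frac{e^{\pm i\tau j_n}}{s\mp ij_n}
=\frac\kappa{\kappa-s}\big(h_\nu(s)-h_\nu(\kappa)\big),
\end{align}
provided the following series converges:
\[
h_\nu(s)=\sum_{n\ge1}\Big(\frac{e^{i\tau j_n}}{s-ij_n}+\frac{e^{-i\tau j_n}}{s+ij_n}\Big).
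\]
Write
\[
\tau=2q+\rho,\qquad q\in\mathbb Z,\qquad|\rho|\le1,\qquad\vartheta=\pi q(\nu-\tfrac12).
\]
If $d$ is even and $q$ is odd, then $\sin\vartheta=\pm1$ for every $\ell$. Otherwise $\sin\vartheta=0$ for every $\ell$. The main work is a bound that is uniform in $\nu$.

\begin{lemma}\label{L1}
Let $0<\tau\le\bar\tau$, and assume that $\rho\ne0$ or $\sin\vartheta=0$. If $\re s=1$, or if $s\ge1$ is real, then $h_\nu(s)$ converges and
\[
|h_\nu(s)|\lesssim1+|\sin\vartheta|\log(1/|\rho|).
\]
The last term is omitted when $\sin\vartheta=0$, and the constant depends only on $\bar\tau$.
\end{lemma}

We use two classical estimates \cite[Theorems 2.1 and 2.2]{GK}, for sums over the integers of an interval of length at most $R$, where $R\ge1$.
\begin{itemize}
\item (Kusmin--Landau) If $f'$ is monotone and $\operatorname{dist}(f',2\pi\mathbb Z)\ge\mu>0$, then $|\sum e^{if(n)}|\lesssim\mu^{-1}$.
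\item (van der Corput) If $|f''|\asymp\mu>0$, then $|\sum e^{if(n)}|\lesssim R\mu^{1/2}+\mu^{-1/2}$.
\end{itemize}
The splitting in Step 2 follows the usual treatment of oscillatory singular integrals; compare \cite{SW}.

\medskip
\noindent\textbf{Proof of Lemma \ref{L1}.} \emph{Step 1: the zeros.} For $\lambda>\nu$ put
\[
p(\lambda)=\sqrt{1-\nu^2/\lambda^2},\qquad
\xi(\lambda)=\int_\nu^\lambda p=\sqrt{\lambda^2-\nu^2}-\nu\arccos(\nu/\lambda).
\]
Writing $\nu=\lambda\cos\phi$ gives $\xi=\lambda(\sin\phi-\phi\cos\phi)\asymp\lambda p^3$. Also $\lambda-(1+\pi/2)\nu\le\xi\le\lambda$. For $t\ge1$ define $a(t)$ by $\xi(a(t))=\pi(t-\frac14)$. Then $g:=a'=\pi/p(a)\ge\pi$ is nonincreasing, and $a''=-\nu^2g^4/(\pi^2a^3)$. Consequently
\begin{align}\label{a}
a(t)\asymp t+\nu,\qquad g(t)\asymp(1+\nu/t)^{1/3},\qquad
|a''(t)|\asymp\frac{\nu^2}{(t+\nu)^2}\,\frac{g(t)}t .
\end{align}
Put $b(t)=\pi(t+\nu/2-\frac14)$ and $\psi=b-a$. Then $\psi(t)=\int_{a(t)}^\infty(1-p)$, so
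\begin{align}\label{psi}
0\le\psi(t)\lesssim\nu^2/t,\qquad-\psi'(t)=g(t)-\pi\asymp\nu^2/t^2\qquad(t\ge\max(1,\nu)).
\end{align}

Let $\theta_\nu$ be the Bessel phase function, normalized so that $\theta_\nu(j_n)=\pi(n-\frac12)$. Filonov, Levitin, Polterovich and Sher \cite{FLPS} prove that, for all $\nu\ge0$ and $\lambda>\nu$,
\[
0<\xi(\lambda)-\frac\pi4-\theta_\nu(\lambda)<\frac{3\lambda^2+2\nu^2}{24(\lambda^2-\nu^2)^{3/2}} .
\]
The right side is $O(1/\xi(\lambda))$. Since $j_n>\nu$, we conclude that, uniformly in $\nu$,
\begin{align}\label{zeros}
j_n=a(n+\beta_n),\qquad0<\beta_n\lesssim1/n,\qquad0<j_n-a(n)\lesssim g(n)/n .
\end{align}

\emph{Step 2: the terms $n\le N$.} Let $N=\lceil c_0(|s|+\nu)\rceil$, where $c_0$ is a large constant depending on $\bar\tau$. If $s$ is real, every denominator is $\gtrsim|s|+\nu$, so these terms sum to $O(1)$.

Now let $s=1+i\omega$. By conjugation we may assume $\omega\ge0$. The terms with denominator $s+ij_n$ sum to $O(1)$ for the same reason as before. It remains to consider $e^{i\tau j_n}/(s-ij_n)$.

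Let $m\ge1$ be the largest integer with $a(m)\le\omega$, and let $m=1$ if there is none. Then $3m/2\le N\lesssim m+\nu$. By (\ref{zeros}) and the concavity of $a$, there is an absolute constant $c_1$ such that
\begin{align}\label{sep}
|s-ij_n|\gtrsim g(\max(m,n))\,|n-m|\qquad(|n-m|>c_1).
\end{align}
Each term with $|n-m|\le c_1$ has modulus at most $1$. The other terms with $n<m/2$ sum to $O(1)$ by (\ref{sep}). The other terms with $3m/2<n\le N$ sum to at most a constant times
\[
\sum_{m<n\le N}\frac1{ng(n)}\lesssim(m+\nu)^{-1/3}\sum_{n\le N}n^{-2/3}\lesssim1 .
\]

This leaves $n=m+r$ with $c_1<|r|\le m/2$. Write $g=g(m)$. By (\ref{a}) and (\ref{zeros}),
\[
s-ij_n=-igr+O\big(g(1+r^2/m)\big),\qquad e^{i\tau j_n}=e^{i\tau a(n)}+O(g/m).
\]
With (\ref{sep}) this gives $1/(s-ij_n)=i/(gr)+O(r^{-2}+m^{-1})$. Up to $O(1)$, the remaining terms therefore sum to $iS/g$, where
\[
S=\sum_{0<|r|\le m/2}\frac{e^{i\tau a(m+r)}}r .
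\]

Put $\mu=\tau|a''(m)|\lesssim g/m$. By (\ref{a}), $\tau|a''|\asymp\mu$ on $[m/2,3m/2]$. For $|r|\le\mu^{-1/2}$, which means all $r$ if $\mu=0$, we replace $a(m+r)$ by $a(m)+gr$. The error is $\lesssim\sum\mu|r|\lesssim1$. The resulting sum is $O(1)$, because the partial sums of $\sum r^{-1}\sin rt$ are uniformly bounded.

We divide the other $r$ into dyadic blocks $|r|\asymp R$ with $R\ge\max(1,\mu^{-1/2})$. By van der Corput's estimate and summation by parts, each block contributes $O(\mu^{1/2}+R^{-1}\mu^{-1/2})$. Hence $|S|\lesssim1+\mu^{1/2}\log m$, and
\[
|S|/g\lesssim1+(gm)^{-1/2}\log m\lesssim1 .
\]

\emph{Step 3: the terms $n>N$.} Here $j_n\ge2|s|$. By (\ref{psi}) and (\ref{zeros}), $j_n=a(n)+O(1/n)=\pi n+O(1+\nu)$. The $n$th term of $h_\nu(s)$ is thus
\[
-\frac{2\sin(\tau a(n))}{\pi n}+O\Big(\frac{|s|+\nu}{n^2}\Big),
\]
and the errors sum to $O(1)$. Modulo $2\pi$,
\[
\tau a(n)\equiv\vartheta+f(n),\qquad f=\rho b-\tau\psi .
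\]
We estimate $\sum n^{-1}\sin(\vartheta+f(n))$ over any subinterval of a dyadic block $(R,2R]$, where $R\in\{N,2N,4N,\dots\}$. Put
\[
P_R=|\rho|R+\tau\nu^2/R .
\]
By (\ref{psi}), $|f|\lesssim P_R$ on the block. So a block with $P_R\le1$ contributes $O(|\sin\vartheta|+P_R)$.

Suppose that $P_R>1$. The derivative $f'=\pi\rho-\tau\psi'$ is monotone, and $|f'|\le3\pi/2$ if $c_0$ is large. Also $|f'|\gtrsim P_R/R$ on the block, unless $|\rho|\asymp\tau\nu^2/R^2$. This exception occurs for a bounded number of blocks, and each of them contributes $O(1)$. Every other block contributes $O(1/P_R)$, by the Kusmin--Landau estimate and summation by parts.

For $s_1,s_2\ge0$ we have
\[
\min\Big(s_1+s_2,\frac1{s_1+s_2}\Big)\le\min(s_1,1/s_1)+\min(s_2,1/s_2).
\]
Since both summands of $P_R$ are geometric sequences, $\sum_R\min(P_R,1/P_R)\lesssim1$. If $\rho\ne0$, at most $1+\log_2(1/|\rho|)$ blocks have $P_R\le1$. The block estimates are therefore summable, which proves both the convergence and the bound. \hfill$\Box$

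\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.} For fixed $\nu$, (\ref{psi}) and (\ref{zeros}) give $j_n=b(n)+O(1/n)$. Replacing $j_n$ by $b(n)$ therefore changes $h_\nu(\kappa)$ by
\[
O\Big(\sum_n\frac1{n(n+\kappa)}\Big)=o(1)\qquad(\kappa\to\infty).
\]

Let $\tau\notin\mathcal R_d$, so that Lemma \ref{L1} applies. If $\rho\ne0$, then $e^{i\tau b(n)}$ is a geometric sequence with ratio $e^{i\pi\rho}\ne1$, and summation by parts gives $h_\nu(\kappa)\to0$. If $\rho=0$, then $\sin\vartheta=0$ and
\[
h_\nu(\kappa)=\cos\vartheta\sum_n\frac{2\kappa}{\kappa^2+b(n)^2}+o(1)\longrightarrow\cos\vartheta .
\]
So (\ref{abel}) converges as $\kappa\to\infty$ for each harmonic. By Lemma \ref{L1} it is bounded uniformly in $\nu$, in $\kappa\ge2$ and on $\re s=1$. The corresponding operators therefore converge strongly. Thus the scheme is defined at $\tau$, and
\[
\sup_{\re s=1}\|H_\tau(s)\|\lesssim1+\log^+\big(1/\operatorname{dist}(\tau,\mathcal R_d)\big).
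\]
Theorem \ref{T1}(ii) now gives stability in the energy space, together with assertion (i).

Let $\tau_*\in\mathcal R_d$ and $0\ne w\in D(A_L)$. The output $\eta$ is not identically zero, since otherwise $e^{A_Lt}w=e^{At}w$ would have constant norm. For $\tau=\tau_*$ we have $e^{i\tau b(n)}=i\sin\vartheta=\pm i$. At $s=1$, the left side of (\ref{abel}) is then
\[
-\frac{2\kappa\sin\vartheta}{\kappa-1}\sum_n\Big(\frac{b(n)}{1+b(n)^2}-\frac{b(n)}{\kappa^2+b(n)^2}\Big)+O(1)
=-\frac2\pi\sin\vartheta\,\log\kappa+O(1).
\]
This diverges for every harmonic. By (\ref{split}), $\varepsilon(\tau_*+r)$ does not exist at any $r$ with $\eta(r)\ne0$, and these $r$ contain an open interval. In particular, the scheme is not stable in the energy space at $\tau_*$.

Finally, choose a real $s>0$ and a harmonic along which $\hat\eta(s)$ has a nonzero component. For $\tau=\tau_*+\rho$ with small $\rho\ne0$, the operator $H_\tau(s)$ multiplies that harmonic by $KLh_\nu(s)$. As $\rho\to0$,
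\[
h_\nu(s)=-\frac2\pi\sin\vartheta\sum_n\frac{\cos(\rho b(n))}n+O(1)
=-\frac2\pi\sin\vartheta\,\log\frac1{|\rho|}+O(1).
\]
The operator $(s-A)^{-1}B(I+KG(s))^{-1}$ maps distinct harmonics to nonzero orthogonal vectors. By (\ref{lap}), the vector (\ref{xlap}) thus has norm $\gtrsim\log(1/|\rho|)$. Its norm is also at most $s^{-1}\sup_t\|x(t)\|$. This proves (ii). \hfill$\Box$

\section{The proof of Theorem \ref{T4}}

The Lacey--Thiele theorem \cite{LT} implies that, for real $a\notin\{0,1\}$ and Schwartz functions $g_1,g_2$,
\begin{align}\label{BHT}
\Big\|\,\mathrm{p.v.}\!\int g_1(\omega+\zeta)g_2(\omega+a\zeta)\frac{d\zeta}\zeta\Big\|_{L^1(d\omega)}
\le M_a\|g_1\|_2\|g_2\|_2 .
\end{align}
For $a=0$ the same bound follows from the boundedness of the Hilbert transform on $L^2$. The next lemma is a continuous version of the truncation argument of \cite{BB}.

\begin{lemma}\label{L2}
Let $a\ne1$ and $b$ be real, and let $h\in L^2(\mathbb R)$ have a bounded Fourier transform $\mathcal Fh$. Then, for $f_1\in L^2(\mathbb R)$,
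\[
\Big\|\int_{r<at+b}h(t-r)f_1(r)\,dr\Big\|_{L^2(dt)}\lesssim\|\mathcal Fh\|_\infty\|f_1\|_2 ,
\]
with a constant depending only on $a$.
\end{lemma}

\noindent\textbf{Proof.} Since $a\ne1$, a common translation of $t$ and $r$ reduces the claim to $b=0$. For $f_1,f_2\in C_c^\infty(\mathbb R)$, Plancherel's theorem gives
\[
\iint_{r<at}h(t-r)f_1(r)f_2(t)\,dr\,dt=\frac1{2\pi}\int\mathcal Fh(\omega)\,W(\omega)\,d\omega,
\]
where
\[
W(\omega)=\iint_{r<at}f_1(r)f_2(t)e^{i\omega(t-r)}\,dr\,dt .
\]
Put $g_1(\omega)=\mathcal Ff_1(\omega)$ and $g_2(\omega)=\mathcal Ff_2(-\omega)$. For $r\ne at$,
\[
\mathbf 1_{r<at}=\frac12+\frac1{2\pi i}\,\mathrm{p.v.}\!\int e^{i(at-r)\zeta}\frac{d\zeta}\zeta ,
\]
and the truncated integrals are uniformly bounded. Hence
\[
W(\omega)=\frac12g_1(\omega)g_2(\omega)+\frac1{2\pi i}\,\mathrm{p.v.}\!\int g_1(\omega+\zeta)g_2(\omega+a\zeta)\frac{d\zeta}\zeta .
\]
By (\ref{BHT}), $\|W\|_1\lesssim\|f_1\|_2\|f_2\|_2$. Duality proves the lemma for $f_1\in C_c^\infty(\mathbb R)$, and Fatou's lemma extends it to $L^2(\mathbb R)$. \hfill$\Box$

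\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.} Suppose that no slope is zero, and let $w\in D(A_L)$. Since $\dim Y<\infty$, the scheme is defined at almost every constant delay. The preimage of a null set under $\tau(\cdot)$ is null. By (\ref{split}), $\varepsilon(t)$ therefore exists for almost every $t$.

Put $F_\kappa=F\kappa(\kappa-A)^{-1}$, fix $\sigma>\max(\omega_0,0)$, and let $\kappa\ge2\sigma$. The matrix function
\[
h_\kappa(t)=\kappa F_\Lambda e^{At}(\kappa-A)^{-1}BL,\qquad t>0,
\]
satisfies $e^{-\sigma t}h_\kappa\in L^2(0,\infty)$ by admissibility. Its Laplace transform is
\[
F_\kappa(s-A)^{-1}BL=\frac\kappa{\kappa-s}K\big(G(s)-G(\kappa)\big)L .
\]
This is bounded on $\re s=\sigma$, uniformly in $\kappa$. The formula also shows that $h_\kappa$ is the impulse response of $(A,BL,F_\kappa)$.

Let $(t_1,t_2)$ be an affine piece, cut at the switching time if necessary. On it, $t-\tau(t)=at+b$ with $a\ge0$ and $a\ne1$. Put $r_1=at_1+b\ge0$. Variation of constants gives, for $t_1<t<t_2$,
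\[
F_\kappa e^{A\tau(t)}\varepsilon^+(at+b)
=F_\kappa e^{A(t-r_1)}\varepsilon^+(r_1)-\int_{r_1}^{at+b}h_\kappa(t-r)\eta(r)\,dr .
\]
The lengths $t_2-r_1$ are uniformly bounded. By admissibility, the first term is $O(\|\varepsilon^+(r_1)\|)$ in $L^2(t_1,t_2)$, uniformly in $\kappa$.

To the second term we apply Lemma \ref{L2} entrywise. We take $h(t)=e^{-\sigma t}h_\kappa(t)$, extended by zero, and $f_1(r)=e^{-\sigma(r-r_1)}\eta(r)\mathbf 1_{(r_1,t_2)}(r)$. This bounds its $L^2(t_1,t_2)$ norm by a constant times
\[
\|\eta\|_{L^2(r_1,t_2)}\lesssim\|\varepsilon^+(r_1)\| .
\]
Only finitely many slopes occur, so the constant is the same for all pieces and all translates. Letting $\kappa\to\infty$ and using Fatou's lemma, we obtain
\[
\|\varepsilon\|_{L^2(t_1,t_2)}\lesssim e^{-\gamma't_1}\|w\|,\qquad\gamma<\gamma'<\gamma_0 .
\]
The last part of the proof of Theorem \ref{T1} now gives (\ref{energy}).

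Conversely, suppose that $\tau(t)$ equals a constant $\tau_0$ on some interval. Translate $\tau(\cdot)$ so that this interval is $(\tau_0,t_0)$. Since $t-\tau(t)$ is nondecreasing, the control is switched on at time $\tau_0$. Up to time $t_0$, the closed loop then coincides with the one for the constant delay $\tau_0$. Theorem \ref{T2} shows that (\ref{energy}) fails for system (\ref{string}). \hfill$\Box$

\end{document}
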